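# A sharp multiplicity threshold for the eigenvalues of P-transformations in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

Kellogg proved that the eigenvalues of a P-matrix avoid a sector around the negative real axis. We determine how much of this survives for transformations with the **P**-property on the space $S^n$ of real symmetric matrices. A nonreal number $\lambda$ is an eigenvalue of geometric multiplicity greater than $\lfloor n^2/4\rfloor$ of some such transformation if and only if $|\arg\lambda|<\pi-\pi/\lceil n/2\rceil$. The threshold is exact in a strong sense. If a real matrix of order $n(n+1)/2$ has no eigenvalue in $(-\infty,0]$, and its eigenvalues in the closed left half-plane have geometric multiplicity at most $\lfloor n^2/4\rfloor$, then it represents a transformation with the **P**-property in a suitable basis. The bound on the argument rests on a topological theorem: every subspace of $S^n\times S^n$ of dimension greater than $2\lfloor n^2/4\rfloor$ contains a nonzero commuting pair whose joint eigenvalues lie on $\lceil n/2\rceil$ lines through the origin.

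*Keywords:* Semidefinite linear complementarity problem; **P**-property; P-matrix; Kellogg's theorem; Commuting matrices; Jordan form

*AMS Subject Classifications:* 90C33, 15A18, 15A27, 57R20

## 1. Introduction

Let $L$ be a linear transformation of the space $S^n$ of real symmetric $n\times n$ matrices, and let $Q\in S^n$. The semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for a positive semidefinite $X$ such that $L(X)+Q$ is positive semidefinite and orthogonal to $X$. Following Gowda and Song [6], $L$ has the **P**-*property*, or is a **P**-*transformation*, if

$$XL(X)=L(X)X\preceq 0\ \Rightarrow\ X=0. \tag{1}$$

On the space of diagonal matrices, (1) describes the P-matrices, that is, the matrices with positive principal minors [2]. Kellogg [9] showed that every eigenvalue of a P-matrix of order $n\ge2$ satisfies $|\arg\lambda|<\pi-\pi/n$; see [13] for the converse.

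Malik and Mohan [10] asked whether the matrix of a **P**-transformation in the canonical basis of $S^n$ is a P-matrix. They proved this under an invariance hypothesis on the canonical faces of the semidefinite cone [10, Theorem 8], and gave counterexamples without that hypothesis [10, Examples 5 and 7]. This leaves open which properties of P-matrices that are independent of the basis carry over. The real eigenvalues of a **P**-transformation are positive [7,8]. We know of no earlier general restriction on the nonreal ones.

This article gives such a restriction and shows that it is best possible. In section 2 we find the largest dimension of a linear space of pairs of matrices containing no nonzero commuting pair. The result strengthens the bounds of Gerstenhaber [5], over the complex field, and of Meshulam and Radwan [11] for spaces of nilpotent matrices. In section 3 we deduce that Kellogg's bound holds, with $\lceil n/2\rceil$ in place of $n$, for nonreal eigenvalues of geometric multiplicity greater than $\lfloor n^2/4\rfloor$, and that this angle is sharp. Both sections treat block diagonal matrices, so Kellogg's bound is a special case. In section 4 we show that on $S^n$ every Jordan form with no eigenvalue in $(-\infty,0]$ occurs as long as the threshold is not exceeded. For $n\le4$ this determines all similarity classes of **P**-transformations. Section 5 describes what remains open.

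We write $H^n$ for the real space of complex Hermitian matrices, $\langle X,Y\rangle=\operatorname{trace}(XY)$, and

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Arguments lie in $(-\pi,\pi]$. The geometric multiplicity of $\lambda$ is the complex dimension of its eigenspace for the complexified transformation.

## 2. Commuting pairs in linear spaces of matrices

*Definition 1* A *block space* $V$ consists of all block diagonal matrices of order $n$ with prescribed block sizes, each block ranging over some $S^k$ or some $H^k$. Let $m$ be the sum of $\lfloor k/2\rfloor$ over the blocks of type $S^k$, and put

$$N=\dim_{\mathbb R}V,\qquad r=n-m,\qquad g=(N-r)/2.$$

The **P**-property on $V$ is defined by (1).

The main cases are the following.

| $V$ | $r$ | $g$ |
|---|---|---|
| $S^n$ | $\lceil n/2\rceil$ | $\lfloor n^2/4\rfloor$ |
| $H^n$ | $n$ | $n(n-1)/2$ |
| real diagonal matrices | $n$ | $0$ |

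Let $K$ be a skew-Hermitian matrix with the block pattern of $V$, real in the real blocks. Then $\Omega(X)=KX-XK$ is a skew-adjoint transformation of $V$, and

$$XY=YX\ \Rightarrow\ \langle\Omega(X),Y\rangle=\operatorname{trace}\big(K(XY-YX)\big)=0. \tag{2}$$

The *standard choice* of $K$ is as follows. In a real block it is $J\oplus2J\oplus3J\oplus\cdots$, followed by a $1\times1$ zero if the order is odd. In a complex block it is $\operatorname{diag}(i,2i,3i,\dots)$. For this choice, $V_0=\ker\Omega$ is spanned by $r$ mutually orthogonal diagonal projections $\Pi_1,\dots,\Pi_r$ with sum $I$. We number them so that the first $m$ have rank two and the others have rank one. The space $W=V_0^\perp$ has dimension $2g$, and $\Omega$ is invertible on it.

A *frame* is an unordered set $\{P_1,\dots,P_n\}$ of mutually orthogonal rank one projections in $V$. Two matrices of $V$ commute exactly when they have the form $X=\sum x_aP_a$ and $Y=\sum y_aP_a$ for some frame. The points $(x_a,y_a)\in\mathbb R^2$ are their *joint eigenvalues*.

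THEOREM 1 *Let $V$ be a block space. Every real subspace $E$ of $V\times V$ with $\dim E>2g$ contains a nonzero commuting pair whose joint eigenvalues lie on a union of $r$ lines through the origin. Some subspace of dimension $2g$ contains no nonzero commuting pair.*

*Proof* Take the standard $K$. By (2), the subspace $\{(X,\Omega(X)):X\in W\}$ proves the second assertion.

For the first we may assume $\dim E=2g+1$, so that $E$ has codimension $d=N+r-1$. We use cohomology with coefficients in $\mathbb Z/2$ and the total Stiefel–Whitney class $w$; see [12].

*Step 1: a manifold of commuting pairs.* The product $G$ of the orthogonal and unitary groups of the blocks acts transitively on frames. Thus the frames form a closed manifold $\mathcal F$ of dimension $N-n$. Let $\mathcal A$ be the real vector bundle of rank $n$ over $\mathcal F$ whose fibre is the span of the frame. Let $\mathcal M$ be the real projective bundle of $\mathcal A\oplus\mathcal A$. It is a closed manifold of dimension

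$$N+n-1=d+m.$$

A point of $\mathcal M$ is a frame together with a line $\mathbb R(X,Y)$, where $X$ and $Y$ lie in the span of the frame. Forgetting the frame gives a smooth map

$$\Phi:\mathcal M\to\mathbb P(V\times V).$$

Let $\gamma$ be the pullback of the tautological line bundle, and put $\xi=w_1(\gamma)$. We also write $\mathcal A$ for the pullback of $\mathcal A$ to $\mathcal M$.

Let $\mathcal H$ be the direct sum of $r+1$ copies of $\gamma^{\otimes r}$. Define a bundle map $\mathcal H\to\mathcal A$ on the $j$th copy by

$$(X,Y)^{\otimes r}\longmapsto X^jY^{r-j},\qquad j=0,\dots,r.$$

It fails to be injective exactly when a nonzero real binary form of degree $r$ vanishes at all the joint eigenvalues. This happens exactly when they lie on $r$ lines through the origin. Let $O_1$ be the open set on which the map is injective, and let $\zeta$ be the component of degree $m$ of $w(\mathcal A)w(\mathcal H)^{-1}$.

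Over $O_1$, the class $\zeta$ is the $m$th Stiefel–Whitney class of the quotient $\mathcal A/\mathcal H$, which has rank $m-1$. Hence $\zeta$ vanishes on $O_1$. (When $m=0$, the set $O_1$ is empty and $\zeta=1$.)

*Step 2: if the assertion fails for $E$, then $\zeta\xi^d=0$.* Let $O_2$ be the complement of $\Phi^{-1}(\mathbb P(E))$. The complement of $\mathbb P(E)$ deformation retracts onto $\mathbb P(E^\perp)$, which has dimension $d-1$. Therefore $\xi^d$ vanishes on $O_2$.

If the assertion fails, then $\mathcal M=O_1\cup O_2$. The classes $\zeta$ and $\xi^d$ lift to the cohomology of $(\mathcal M,O_1)$ and $(\mathcal M,O_2)$, respectively. Their product lifts to that of $(\mathcal M,O_1\cup O_2)$, and so is zero.

*Step 3: $\zeta\xi^d\ne0$.* This class does not depend on $E$, so we may evaluate it using a convenient subspace of codimension $d$. Put

$$Z=\sum_{j=1}^r j\,\Pi_j,\qquad E_0=\{(X+tZ,\ \Omega(X)):X\in W,\ t\in\mathbb R\}.$$

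By (2), the commuting pairs in $E_0$ are the multiples of $(Z,0)$. A frame has $Z$ in its span exactly when it refines $\Pi_1,\dots,\Pi_r$. Such a frame is given by an unordered pair of perpendicular lines in each of the $m$ real planes corresponding to $\Pi_1,\dots,\Pi_m$. Thus $\Sigma=\Phi^{-1}(\mathbb P(E_0))$ is a product of $m$ circles.

We check that $\Phi$ is transverse to $\mathbb P(E_0)$. Write

$$V=V_0\oplus W'\oplus W_1\oplus\dots\oplus W_m,$$

where $W'=\{X\in V:\Pi_jX\Pi_j=0\text{ for all }j\}$ and $W_j$ is the plane of traceless matrices in $\Pi_jV\Pi_j$. Each summand is invariant under $\Omega$.

Fix a frame as above, with span $A$, and consider the differential of the map $\mathcal A\oplus\mathcal A\to V\times V$ at $(Z,0)$. Its image contains $A\times A$. It also contains $W'\times\{0\}$, because $W'$ is the tangent space at $Z$ to the $G$-orbit of $Z$. Together with $E_0$, these spaces span $V\times V$, for the following reasons.

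- The space $V_0\times V_0$ lies in $A\times A$.
- The space $W'\times W'$ is the sum of $W'\times\{0\}$ and the graph of $\Omega$ on $W'$.
- We have $A\cap W_j=\mathbb R\Delta_j$, where $\Delta_j$ is the difference of the two members of the frame that sum to $\Pi_j$. The matrix $\Omega(\Delta_j)$ is nonzero and orthogonal to $\Delta_j$. Hence $\mathbb R\Delta_j\times\mathbb R\Delta_j$ and the graph of $\Omega$ on $W_j$ are complementary planes in $W_j\times W_j$.

By transversality, $\Sigma$ is Poincaré dual to $\xi^d$. The value of $\zeta\xi^d$ on $\mathcal M$ is therefore the value of $\zeta$ on $\Sigma$.

On $\Sigma$ the bundle $\gamma$ is trivial, and $\mathcal A$ is the sum of the trivial bundle $V_0$ and the line bundles $\mathbb R\Delta_j$. Going once round the $j$th circle rotates a pair of lines through a right angle, which changes the sign of $\Delta_j$. So $w_1(\mathbb R\Delta_j)$ is the generator belonging to that circle. It follows that $\zeta|_\Sigma=w_m(\mathcal A|_\Sigma)$ is the product of the $m$ generators, which is nonzero. With Step 2, this proves the theorem. ■

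For Hermitian $X$ and $Y$, the matrix $X+iY$ is normal if and only if $XY=YX$. Taking $V=S^n$ and $V=H^n$ gives the following.

COROLLARY 1 *A real linear space of complex symmetric $n\times n$ matrices of real dimension greater than $2\lfloor n^2/4\rfloor$ contains a nonzero normal matrix. So does a real linear space of arbitrary complex $n\times n$ matrices of real dimension greater than $n(n-1)$. Both bounds are sharp.*

*Remark 1* A nonzero normal matrix is not nilpotent. Corollary 1 therefore contains the bounds $\lfloor n^2/4\rfloor$ of [11] and $n(n-1)/2$ of [5] for complex spaces of symmetric nilpotent matrices and of nilpotent matrices. For small $n$, the second assertion can also be read off from the odd degrees $1,3,31,1145,\dots$ of the commuting variety [3]. Topological obstructions for linear spaces of matrices are an established method; see, for example, [4].

## 3. Kellogg's bound for eigenvalues of large multiplicity

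For any $K$ as in (2), the orthogonal complement of $\ker\Omega$ is an orthogonal sum of $\Omega$-invariant planes. Each plane has an orthonormal basis in which $\Omega$ is $\omega J$, with $\omega>0$ depending on the plane. We fix such bases.

LEMMA 1 *Suppose a linear transformation of $\ker\Omega$ satisfies (1) for $X\in\ker\Omega$. Extend it to a transformation $L$ of $V$ that acts on the $j$th plane as $\alpha_jI+\beta_jJ$, where $\alpha_j\in\mathbb R$ and $\beta_j>0$. Then $L$ has the **P**-property.*

*Proof* If $X^{(j)}$ is the component of $X$ in the $j$th plane, then

$$\langle\Omega(X),L(X)\rangle=\sum_j\omega_j\beta_j\|X^{(j)}\|^2.$$

By (2), any $X$ commuting with $L(X)$ lies in $\ker\Omega$, where the hypothesis applies. ■

*Example 1* Take the standard $K$, the identity on $V_0$, and the same matrix $\alpha I+\beta J$ on all $g$ planes. For $n\ge2$, every nonreal number is thus an eigenvalue of geometric multiplicity $\lfloor n^2/4\rfloor$ of a **P**-transformation of $S^n$. When that number violates Kellogg's bound for order $N$, no basis represents the transformation by a P-matrix.

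One more independent eigenvector brings the bound back.

THEOREM 2 *Let $V$ be a block space and let $\lambda$ be nonreal. Some **P**-transformation of $V$ has $\lambda$ as an eigenvalue of geometric multiplicity greater than $g$ if and only if*

$$|\arg\lambda|<\pi-\frac{\pi}{r}.$$

*Proof* We may assume that $\theta=\arg\lambda$ lies in $(0,\pi)$.

*If part.* Here $r\ge2$, and $\lambda=\alpha+\beta e^{i(\pi-\pi/r)}$ for some $\alpha,\beta>0$. Let $C$ be the $r\times r$ matrix with ones on the superdiagonal, $(-1)^{r-1}$ in the lower left corner, and zeros elsewhere. Its characteristic polynomial is $t^r-(-1)^{r-1}$, so $\lambda$ is an eigenvalue of $\alpha I+\beta C$.

The proper principal minors of $\alpha I+\beta C$ are powers of $\alpha$, and its determinant is $\alpha^r+\beta^r$. It is therefore a P-matrix, and in the basis $\Pi_1,\dots,\Pi_r$ it defines a transformation of $V_0$ satisfying (1). Apply Lemma 1 with eigenvalues $\lambda,\bar\lambda$ on all $g$ planes.

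*Only if part.* Let $L$ be such a transformation. The real space $U=\ker(L^2-2\operatorname{Re}\lambda\,L+|\lambda|^2I)$ has dimension at least $2g+2$. Apply Theorem 1 to the graph of $L$ on $U$. We obtain a nonzero $X\in U$ commuting with $Y=L(X)$, with joint eigenvalues $(x_a,y_a)$ on $r$ lines through the origin.

The matrices $X$ and $Y$ are linearly independent because $\lambda$ is nonreal. Hence

$$X_\varphi=\cos\varphi\;Y-|\lambda|\cos(\varphi-\theta)\,X$$

is nonzero for every real $\varphi$. From $L(Y)=2|\lambda|\cos\theta\;Y-|\lambda|^2X$ we get

$$L(X_\varphi)=|\lambda|X_{\varphi+\theta}.$$

Write $y_a-\bar\lambda x_a=\rho_ae^{i\varphi_a}$. The angles $\varphi_a$ with $\rho_a\neq0$ take at most $r$ values modulo $\pi$. The eigenvalues of $X_\varphi$ are $\rho_a\cos(\varphi+\varphi_a)$. The matrices $X_\varphi$ and $L(X_\varphi)$ commute, and their product has eigenvalues

$$|\lambda|\rho_a^2\cos(\varphi+\varphi_a)\cos(\varphi+\varphi_a+\theta).$$

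By (1), at least one of these is positive for every $\varphi$. For $\rho_a\ne0$, the $a$th one is positive on an open arc of $\mathbb R/\pi\mathbb Z$ of length $\pi-\theta$, which depends only on $\varphi_a$ modulo $\pi$. So at most $r$ such open arcs cover a circle of length $\pi$. This gives $r(\pi-\theta)>\pi$. ■

For diagonal matrices we have $g=0$ and $r=n$, and Theorem 2 is Kellogg's bound together with its converse.

## 4. Jordan forms below the threshold

In this section $N=n(n+1)/2$, $r=\lceil n/2\rceil$ and $g=\lfloor n^2/4\rfloor$.

*Definition 2* A real $N\times N$ matrix is *realizable* if it represents a **P**-transformation of $S^n$ in some basis, not necessarily orthonormal.

THEOREM 3 *Let $M$ be a real $N\times N$ matrix with no eigenvalue in $(-\infty,0]$. If every eigenvalue of $M$ with nonpositive real part has geometric multiplicity at most $g$, then $M$ is realizable.*

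The proof assembles transformations of $H^2$ and $S^3$ by means of Lemma 1. These transformations are obtained by diagonal scaling. Below, $X_j$ denotes the $j$th column of $X$.

LEMMA 2 *Suppose a linear transformation $L$ of $H^2$ or $S^3$ is not similar to a **P**-transformation. Then there are a sequence $\delta\downarrow0$ and matrices $X^\delta\to X\neq0$ such that, with $Y^\delta=L(X^\delta)$, the matrix*

$$\sum_j\delta^{j-1}X^\delta_j(Y^\delta_j)^* \tag{3}$$

*is Hermitian and negative semidefinite. With $Y=L(X)$, the following hold.*

(i) *Either $X_1=0$, or $Y_1=\mu X_1$ for a real $\mu\le0$.*

(ii) *If $v\in\{X_1,Y_1\}$ is nonzero and $u\perp v$, then $(u^*X_2)(Y_2^*u)\le0$.*

(iii) *In $S^3$, if $v\in\{X_1,Y_1\}$ and $v'\in\{X_2,Y_2\}$ are linearly independent and $u\perp v,v'$, then $(u^TX_3)(u^TY_3)\le0$.*

*Proof* Let $D$ be the diagonal matrix with entries $\delta^{j-1}$, and put $\Gamma(X)=D^{1/2}XD^{1/2}$. Since $\Gamma L\Gamma^{-1}$ violates (1), there is an $X^\delta$ of norm one for which $X^\delta DY^\delta$ is Hermitian and negative semidefinite. This is the matrix (3). Pass to a convergent subsequence.

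In the limit, $X_1Y_1^*$ is Hermitian and negative semidefinite, which gives (i). For (ii) and (iii), choose $u^\delta\to u$ orthogonal to the columns converging to $v$, or to $v$ and $v'$. In the quadratic form of (3) at $u^\delta$, the first term, or the first two terms, vanish. Divide by $\delta$, or by $\delta^2$, and take the limit. ■

LEMMA 3 *Let $\chi$ be a monic real quartic without real roots, with companion matrix $C_\chi$. Let $T=\alpha I+\beta J$ with $\beta>0$. Then*

(a) *$C_\chi$ represents a **P**-transformation of $H^2$ in some basis;*

(b) *$C_\chi\oplus T$ represents a **P**-transformation of $S^3$ in some basis.*

*Proof* We begin with some notation common to both parts.

Choose $\kappa>1$ so that $a(t)=t^2-2t+\kappa$ does not divide $\chi$, and let $z$ be a root of $a$. There is a nonzero real polynomial $q$ of degree at most one with $q(z)^2=(1-z)\chi(z)$. Then

$$c=\frac{q^2+(t-1)\chi}{a}$$

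is a monic cubic polynomial. Put

$$\sigma=c-\frac{q^2}{a}=\frac{(t-1)\chi}{a},\qquad \tau=t\sigma-\chi=\frac{(t-\kappa)\chi}{a}.$$

Both functions are negative on $(-\infty,0]$ and asymptotic to $t^3$. So there is a $\rho>0$ with

$$\sigma(\mu),\ \tau(\mu)\le-\rho(1-\mu)^3\qquad\text{for all }\mu\le0. \tag{4}$$

Choose a real polynomial $p$ of degree at most one, linearly independent of $q$. Then $(a,p,q)^T=B(1,t,t^2)^T$ with $B$ invertible. Changing the sign of $p$ if necessary, assume $\det B<0$.

Consider the four-dimensional space of linear functionals $f$ on $\mathbb R[t]$ that vanish on the multiples of $\chi$. The numbers $f(a),f(p),f(q),f(c)$ are coordinates on it. Define $f^+(\psi)=f(t\psi)$. The map $f\mapsto f^+$ is similar to $C_\chi$.

In both constructions, the first column of $X$ will record the restriction of $f$ to polynomials of degree at most two. The first column of $Y=L(X)$ will record that of $f^+$. Suppose $f\ne0$ and Lemma 2(i) holds. After multiplying $X$ by a nonzero real number, we are in one of two cases.

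(A) For some $\mu\le0$, we have $f(\psi)=\psi(\mu)$ whenever $\deg\psi\le3$. Then $Y_1=\mu X_1$ and $f^+(c)=f(tc-\chi)=\mu c(\mu)-\chi(\mu)$.

(B) Whenever $\deg\psi\le3$, the number $f(\psi)$ is the coefficient of $t^3$ in $\psi$. Then $X_1=0$, $Y_1=e_1$ and $f(c)=f^+(c)=1$. The last equality holds because $tc-\chi=\tau+tq^2/a$ is asymptotic to $t^3$.

In case (A), all polynomials and rational functions below are evaluated at $\mu$.

*Part (a).* For small $\varepsilon>0$, define

$$X(f)=\begin{pmatrix}f(a)&f(q)-i\varepsilon f(p)\\ f(q)+i\varepsilon f(p)&f(c)\end{pmatrix},\qquad L(X(f))=X(f^+).$$

Suppose $L$ is not similar to a **P**-transformation, and take $X$ and $Y$ from Lemma 2. In case (A), choose $u\perp X_1$ with $u_2=1$. Then

$$u^*X_2=\sigma-\varepsilon^2p^2/a,\qquad u^*Y_2=\tau-\varepsilon^2\mu p^2/a.$$

The function $p^2/a$ is bounded. By (4), once $\varepsilon$ is small, both numbers are negative for every $\mu\le0$. In case (B), the vector $u=e_2$ gives $u^*X_2=u^*Y_2=1$. Both cases contradict Lemma 2(ii).

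*Part (b).* For small $\eta>0$, put

$$\varepsilon=\eta^2,\qquad b(t)=\eta(1-t)\det(tI-T),\qquad h=(I-T)e_2\in\mathbb R^2.$$

For $x\in\mathbb R^2$, define

$$X(f,x)=\begin{pmatrix}f(a)&\varepsilon f(p)&f(q)\\ \varepsilon f(p)&x_1&x_2\\ f(q)&x_2&f(c)\end{pmatrix},\qquad L(X(f,x))=X\big(f^+,\ Tx+f(b)h\big).$$

The vector polynomial $\psi=\eta(1-t)\operatorname{adj}(tI-T)h$ satisfies $(tI-T)\psi=bh$. Consequently $L$ multiplies the vector $x-f(\psi)$ by $T$. Hence $L$ is similar to $C_\chi\oplus T$.

Suppose $L$ is not similar to a **P**-transformation, and take $X=X(f,x)$ and $Y$ from Lemma 2. We exclude the cases (A), (B) and $f=0$. The constants implied by $O(\cdot)$ are independent of $\eta$, $\mu$ and $X$.

*Case (A).* Put $v=(\varepsilon p,q)^T$ and

$$\xi=x-\frac{\varepsilon p}{a}v,\qquad \zeta=Tx+bh-\mu\frac{\varepsilon p}{a}v.$$

A vector $u\perp X_1$ is determined by $u'=(u_2,u_3)$, which is arbitrary. Direct substitution gives

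$$u^TX_2=u'\cdot\xi,\quad u^TY_2=u'\cdot\zeta,\quad u^TX_3=u_2\xi_2+u_3\sigma,\quad u^TY_3=u_2\zeta_2+u_3\tau. \tag{5}$$

The number $b=b(\mu)$ lies between two positive constant multiples of $\eta(1-\mu)^3$. Therefore

$$\zeta-T\xi=bh+\frac{\varepsilon p}{a}(T-\mu I)v=b\,\big(h+O(\eta)\big). \tag{6}$$

By Lemma 2(ii), $(u'\cdot\xi)(u'\cdot\zeta)\le0$ for all $u'$. So $\xi=-sy$ and $\zeta=(1-s)y$ for some $y\in\mathbb R^2$ and $s\in[0,1]$. The matrices $T_s=(1-s)I+sT$ are invertible, and (6) gives

$$y=b\,\big(T_s^{-1}h+O(\eta)\big)$$

uniformly in $s$.

The first coordinate of $T_s^{-1}h$ never vanishes. Otherwise $e_2-Te_2$ would be a multiple of $(1-s)e_2+sTe_2$, which is impossible because $e_2$ and $Te_2$ are independent. By compactness, for small $\eta$ we have

$$y_1\ne0,\qquad y_2/y_1=O(1),\qquad y=O\big(\eta(1-\mu)^3\big).$$

Take $u'=(-y_2/y_1,\,1)$. Then $u$ is orthogonal to $X_1$, $X_2$ and $Y_2$. Since $y\neq0$, (5) shows that one of $X_2,Y_2$ is independent of $X_1$. By (4) and (5), both $u^TX_3$ and $u^TY_3$ are negative when $\eta$ is small. This contradicts Lemma 2(iii).

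*Case (B).* Use vectors $u\perp Y_1=e_1$. Then (5) holds with $\xi=x$, $\zeta=Tx-\eta h$, and with $\sigma$ and $\tau$ replaced by $1$. The same argument gives $y=-\eta T_s^{-1}h$, and a vector $u$ for which $u^TX_3$ and $u^TY_3$ are both $1+O(\eta)$. This again contradicts Lemma 2(iii).

*Case $f=0$.* Now $x\ne0$. The symmetry of (3) says that $\sum_j\delta^{j-1}X_j^\delta\times Y_j^\delta=0$. Hence

$$\delta^{-1}X_1^\delta\times Y_1^\delta\ \longrightarrow\ -X_2\times Y_2=-\beta\|x\|^2e_1.$$

Let $f^\delta$ be the functional belonging to $X^\delta$, and put $s_j=f^\delta(t^j)$. Taking the inner product with $(a(t),\varepsilon p(t),q(t))$ gives, coefficient by coefficient,

$$\frac{\varepsilon\det B}{\delta}\,R_\delta(t)\ \longrightarrow\ -\beta\|x\|^2a(t),\qquad\text{where}\quad R_\delta(t)=\det\begin{pmatrix}1&t&t^2\\ s_0&s_1&s_2\\ s_1&s_2&s_3\end{pmatrix}.$$

Since $\det B<0$, for small $\delta$ the polynomial $R_\delta$ is positive on $\mathbb R$ and has a positive coefficient of $t^2$. But if $s_0=0$, that coefficient is $-s_1^2$. If $s_0\ne0$, then

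$$R_\delta(s_1/s_0)=-(s_0s_2-s_1^2)^2/s_0^2\le0.$$

Both alternatives are contradictions. ■

We also need the Gerstenhaber–Hesselink theorem [1, Theorem 6.2.5]. It says that the closure of the similarity class of a complex nilpotent matrix with Jordan block sizes $\nu_1\ge\nu_2\ge\cdots$ contains the class of the same order with sizes $\nu_1'\ge\nu_2'\ge\cdots$ if and only if $\nu_1+\dots+\nu_i\ge\nu_1'+\dots+\nu_i'$ for all $i$.

*Proof of Theorem 3* By compactness of the unit sphere, the **P**-transformations form an open set. It therefore suffices to find a realizable matrix in the closure of the similarity class of $M$.

Let $\ell$ be the number of eigenvalues of $M$ with positive real part, counted with algebraic multiplicity. The others are nonreal, so $\ell\equiv N\equiv r\pmod 2$.

*Case 1: $\ell\ge r$.* We realize the semisimple matrix with the eigenvalues of $M$, which lies in that closure. Choose $r$ eigenvalues with positive real part that form a self-conjugate multiset. Divide the others into $g$ pairs, each consisting of two conjugate nonreal numbers or of two positive numbers.

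Take the standard $K$ and a small $\varepsilon>0$. On $V_0$, let $L$ be a normal transformation with the $r$ chosen eigenvalues. On a plane where $\Omega=\omega J$, represent a pair $\alpha\pm i\beta$ with $\beta>0$ by $\alpha I+\beta J$. Represent a real pair $0<\alpha\le\beta$ by

$$\begin{pmatrix}\alpha&\omega(\alpha-\beta)/\varepsilon\\0&\beta\end{pmatrix}.$$

The quadratic form $\langle\Omega(X)+\varepsilon X,L(X)\rangle$ is positive definite on $V_0$. On the two kinds of planes it equals, respectively,

$$(\omega\beta+\varepsilon\alpha)(x_1^2+x_2^2)\qquad\text{and}\qquad \varepsilon\alpha x_1^2+\big(\varepsilon\beta+\omega^2(\beta-\alpha)/\varepsilon\big)x_2^2.$$

So it is positive definite on $S^n$ for small $\varepsilon$. By (2), it is nonpositive at any $X$ satisfying the premise of (1). Thus the semisimple transformation $L$ has the **P**-property.

*Case 2: $\ell=r-2k$ with $k\ge1$.* Here $n\ge3$ and $k<r\le g$. The part of $M$ belonging to the closed left half-plane is the real form of a complex matrix $M'$ of order $g+k$. The eigenvalues of $M'$ have positive imaginary parts and geometric multiplicities at most $g$.

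We claim that the closure of the similarity class of $M'$ contains a direct sum of $k$ nonscalar blocks of order two and $g-k$ blocks of order one.

Suppose first that no algebraic multiplicity exceeds $g$. Pass to the diagonal matrix with the same eigenvalues, listed with equal ones adjacent. Pairing the $i$th with the $(i+g)$th, for $i\le k$, proves the claim.

Otherwise one eigenvalue has algebraic multiplicity $g+j$, where $1\le j\le k$. Let $\nu_1\ge\dots\ge\nu_g\ge0$ be its Jordan block sizes. If $\nu_i\ge2$, then $\nu_1+\dots+\nu_i\ge2i$. If $\nu_i\le1$, then this sum is at least $g+j-(g-i)=i+j$. By the Gerstenhaber–Hesselink theorem, we may pass to $j$ Jordan blocks of order two and $g-j$ of order one. Pass to diagonal form for the other $k-j$ eigenvalues as well, and pair each of them with one of these $g-j$ blocks. This proves the claim.

The real form of such a nonscalar block is similar to the companion matrix of a quartic without real roots. It therefore suffices to realize a direct sum of

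- $k$ such companion matrices,
- $g-k$ matrices $\alpha I+\beta J$ with $\beta>0$, and
- a real normal matrix $M_0$ of order $\ell$ whose eigenvalues have positive real parts.

The matrix $M_0$ is positive definite, and hence a P-matrix.

The real symmetric matrices commuting with $J\oplus J$ form a copy of $H^2$, and this identification respects products and semidefiniteness. We take $K$ to be a direct sum of blocks $t(J\oplus J)$ and $tJ$, with all the numbers $t$ positive and distinct, and at most one zero block. Then $\ker\Omega$ is block diagonal.

Suppose $n$ is even or $\ell\ge1$. Use $k$ blocks of order four. Fill the remaining order, which is $2\ell$ or $2\ell-1$, with blocks of order two and, for odd $n$, a $1\times1$ zero. Then

$$\ker\Omega\cong(H^2)^k\oplus\mathbb R^\ell,$$

and its complement consists of $g-k$ planes. Use Lemma 3(a) on each copy of $H^2$, use $M_0$ on $\mathbb R^\ell$, and apply Lemma 1.

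Suppose finally that $n$ is odd and $\ell=0$, so that $n=4k-1$. Use $k-1$ blocks of order four and a zero block of order three. Then

$$\ker\Omega\cong(H^2)^{k-1}\oplus S^3,$$

and its complement consists of $g-k-1$ planes. Lemma 3(b) places one companion matrix and one matrix $\alpha I+\beta J$ on $S^3$. Lemma 3(a) and Lemma 1 account for the rest. ■

COROLLARY 2 *Let $2\le n\le4$. A real $N\times N$ matrix $M$ is realizable if and only if it has no eigenvalue in $(-\infty,0]$ and satisfies no equation $M^2+\alpha M+\beta I=0$ with $\alpha\ge0$ and $\beta>0$.*

*Proof* An eigenvector for an eigenvalue in $(-\infty,0]$ violates (1), so assume there is none. For $n=2$ we have $N=3$ and $g=1$. Then no such equation can hold, and Theorem 3 always applies.

For $n=3,4$ we have $r=2$ and $N=2g+2$. Such an equation holds exactly when an eigenvalue with nonpositive real part has geometric multiplicity greater than $g$. Theorem 2 excludes these matrices, and Theorem 3 realizes all the others. ■

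## 5. Concluding remarks

(i) For $n\ge5$, our results decide the realizability of $M$ unless it has an eigenvalue of geometric multiplicity greater than $g$ with $\pi/2\le|\arg\lambda|<\pi-\pi/r$. Some matrices of this kind are realizable, by Theorem 2. We have not classified them.

(ii) Let $1\le s\le r/2$. Using $s$ copies of the cyclic P-matrix in the proof of Theorem 2, together with an identity block, gives geometric multiplicity $g+s$ for every nonreal $\lambda$ with $|\arg\lambda|<\pi-\pi/\lfloor r/s\rfloor$. Theorem 2 shows that this angle is sharp for $s=1$. We do not know the best angle for general $s$.

(iii) Example 7 of [10] has the **P**-property for all its principal subtransformations. We do not claim this stronger property for our constructions. Theorem 2 restricts such transformations too, but the corresponding threshold for them may be smaller than $\lfloor n^2/4\rfloor$.
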